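# A TIGHT ITERATION BOUND FOR DETERMINISTIC SUB-FEASIBLE METHODS ON SMOOTH CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a method can reach the feasible set if the number of satisfied constraints may never decrease. The constraints are convex with $L$-Lipschitz gradients, some point within distance $R$ of the start satisfies them with margin $\delta$, and the initial violation is at most $\omega\delta$. Put $\kappa=LR^2/\delta$ and $\Lambda=\ln\min\{\kappa,\omega\}$, and let $\Lambda\to\infty$. We consider deterministic methods that evaluate derivatives only at their iterates and may search a low-dimensional subspace by function values in each iteration. In sufficiently high dimension, every such method needs $(\frac12-o(1))\sqrt{\kappa\Lambda}$ iterations on some problem with two constraints. The problem satisfies the global linear independence assumption of Guo, Shan and Yan. Without the monotonicity rule, $\lceil\sqrt{2\kappa}\rceil$ iterations suffice. A new algorithm that keeps every satisfied constraint satisfied attains the order $\sqrt{\kappa\Lambda}$. With an exact subspace search its leading constant is $1/\sqrt2$, which is optimal under this stronger rule when $\omega\le\kappa^{1/5}$.

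## 1. Introduction

We consider the problem

$$(\mathrm{NIO})\qquad \min f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ \ i\in I:=\{1,\dots,m\},$$

where $x\in\mathbb R^n$. Let $\Theta$ be its feasible set, and write

$$g_i=\nabla f_i,\qquad I^-(x)=\{i\in I:f_i(x)\le0\},\qquad \Upsilon(x)=\max\{0,f_1(x),\dots,f_m(x)\}.$$

Sub-feasible direction methods start anywhere and protect the feasibility already gained. Strongly sub-feasible methods, such as [5], require

$$I^-(x^k)\subseteq I^-(x^{k+1}).\tag{S}$$

The quasi-strongly sub-feasible method of Jian, Chen and Guo [4] requires only

$$|I^-(x^k)|\le|I^-(x^{k+1})|.\tag{Q}$$

Guo, Shan and Yan [2] built (Q) into the line search of a hybrid SQP algorithm with a second-order correction. Their standing hypothesis is the following.

**(LI)** At every $x$, the gradients of the constraints with $f_i(x)=0$ or $f_i(x)=\Upsilon(x)$ are linearly independent.

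Under further assumptions they prove that the iterates become feasible after finitely many iterations [2, Theorem 4.7]. They give no bound on this number. We ask how small a bound is possible for any method of this kind.

For smooth convex constraints, the order without any such rule is $\sqrt\kappa$, with $\kappa$ as in the abstract. This follows from the theory of smooth minimax problems [9, Chapter 2], and the initial violation plays no role. Zhang and Lan [12] give accelerated upper and lower bounds for function-constrained programs, again with no restriction on where gradients are evaluated. Usmanova and Levy [11] keep all iterates feasible for one smooth constraint, from a feasible start. We know of no earlier lower bound showing that (Q) changes the optimal order.

Our results concern the convex problems of Assumption 1 and the deterministic methods of Definition 1 below. All asymptotics are for $\Lambda\to\infty$, and the lower bounds require high dimension.

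- Under (Q), $(\frac12-o(1))\sqrt{\kappa\Lambda}$ iterations are necessary, even for $m=2$ and under (LI) (Theorem 4.3). No choice of matrices, working sets, corrections or line searches within this class avoids the factor $\sqrt\Lambda$.
- Under (S), $(8+o(1))\sqrt{\kappa\Lambda}$ iterations suffice, each with $O(\ln\kappa)$ constraint evaluations and quadratic programs. With an exact search over a subspace of dimension at most $m+1$, the constant 8 improves to $1/\sqrt2$ (Theorem 3.1).
- Under (S), the constant $1/\sqrt2$ cannot be improved when $\omega\le\kappa^{1/5}$ and $m$ is unrestricted (Theorem 5.1).

In particular, for large initial violations the optimal order is $\sqrt{\kappa\ln\kappa}$.

Several tools are borrowed. The resisting oracle and the chain of affine functions are due to Nemirovski and Yudin [8], and smoothing such a chain follows Guzmán and Nemirovski [3]. Our algorithm uses the two-sequence form of acceleration [1] and a steplength search in the spirit of Monteiro and Svaiter [7]. Acceleration by low-dimensional searches goes back to Nemirovski; see [10]. Corrections computed from trial values go back to Mayne and Polak [6].

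Section 2 describes the class of methods and the algorithm, and Section 3 bounds its number of iterations. Sections 4 and 5 contain the lower bounds, and Section 6 concludes.

We write

$$\ell_i(y;w)=f_i(y)+g_i(y)^T(w-y),\qquad D_i(w,y)=f_i(w)-\ell_i(y;w).$$

For a convex function with $L$-Lipschitz gradient, [9, Theorem 2.1.5] gives

$$\tfrac1{2L}\|g_i(w)-g_i(y)\|^2\le D_i(w,y)\le\tfrac L2\|w-y\|^2.\tag{1}$$

## 2. Description of algorithm

**Assumption 1.** The functions $f_i$, $i\in I$, are convex with $L$-Lipschitz gradients. There is a point $\hat x$ with $\|\hat x-x^0\|\le R$ and $f_i(\hat x)\le-\delta<0$ for all $i\in I$. Moreover $\Upsilon(x^0)\le\omega\delta$, where $\omega\ge1$, and $\kappa:=LR^2/\delta\ge1$.

Throughout, $\Lambda=\ln\min\{\kappa,\omega\}$.

**Definition 1.** A *$q$-method* is a deterministic procedure that knows $f_0,L,R,\delta,\omega$ and performs iteration $k$ as follows.

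1. It receives the values at $x^k$ of the constraints and of all their derivatives that exist.
2. It names at most $q$ vectors, one at a time. After each, it receives the values of all constraints on the whole of $x^k+\operatorname{span}\{\text{vectors named in this iteration}\}$.
3. It chooses $x^{k+1}$ in this affine space.

The number $q$ may depend on $m,\kappa,\omega$, but not on $n$.

**Remark 1.** Algorithm 1 of [2], with the counting test of its Step 4 applied to every accepted step, is a 3-method obeying (Q). The vectors it names are its directions $d_0^k,d_1^k,d_2^k$. This holds for all parameter values and for every deterministic update of $H_k$ from the information received, including BFGS updates and exact Hessians.

Our algorithm ignores the objective until it is feasible, as does the choice $\varepsilon_k=0$ in [2]. It uses the polyhedra

$$\Omega(y)=\{w:\ell_i(y;w)\le-\delta,\ i\in I\},$$

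all of which contain $\hat x$ by convexity.

**Algorithm 1**

*Data:* $x^0\notin\Theta$, $L$, $\delta$. Set $v^{-1}=x^0$, $\pi_0=1$ and $k=0$.

**Step 1.** Evaluate the gradients at $x^k$. Let $v^k$ be the projection of $v^{k-1}$ onto $\Omega(x^k)$.

**Step 2.** Apply Search A or Search B below to $(x,v)=(x^k,v^k)$, obtaining a steplength $t_k$ and a correction $r^k$. Set

$$y^k=x^k+t_k(v^k+r^k-x^k),\qquad \pi_{k+1}=(1-t_k)\pi_k .$$

**Step 3.** If $y^k$ or $\tilde y^k:=y^k+\pi_{k+1}(v^0-x^0)$ is feasible, take that point as $x^{k+1}$ and stop. Otherwise set $x^{k+1}=y^k$, increase $k$ by one and return to Step 1.

The same search is used in all iterations. To describe the searches, put $d=v-x$ and

$$\phi_i(t,w)=\frac{f_i(x+t(w-x))-(1-t)f_i(x)}{t},\qquad c_i(t)=\tfrac54\phi_i(t,v)-\tfrac14\phi_i(t/2,v).$$

**Search A.** Call $t$ *good* if the quadratic program

$$\min\|r\|^2\quad\text{s.t.}\quad c_i(t)+g_i(x)^Tr\le-\delta/2,\ \ i\in I,\tag{2}$$

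is feasible and its solution satisfies $Lt\|r\|^2\le\delta/32$. Let $\nu=1+\lfloor2L\|d\|^2/\delta\rfloor$, and consider the grid $\{j/(2\nu):1\le j\le\nu\}$. If $1/2$ is good, take $t=1/2$. Otherwise use bisection to find a good grid point $t$ whose successor is not good. Return $t$ and the solution of (2).

**Search B.** Fix $\beta\in(0,1)$. Put $\mu=L/(1-\beta)$ and $V=\operatorname{span}\{g_i(x):i\in I\}$. Adjoin the constant constraint $f_{m+1}\equiv-\delta$, and define

$$\Phi(t)=\min_{r\in V}\Big\{\max_{i\le m+1}\phi_i(t,v+r)+\frac{\mu t}2\|r\|^2\Big\}.\tag{3}$$

If $\Phi(\beta)\le-\beta\delta$, take $t=\beta$. Otherwise take $t\in(0,\beta)$ with $\Phi(t)=-\beta\delta$. Return $t$ and the minimizer in (3).

With Search A, the algorithm is a 3-method that names $d$, $r$ and $v^0-x^0$. With Search B it is an $(m+2)$-method.

We shall use the following identity. If $y=x+t(w-x)$, then $w-y=\frac{1-t}t(y-x)$, and hence for every $w'$

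$$\ell_i(y;w')=\phi_i(t,w)+\frac{1-t}{t}D_i(x,y)+g_i(y)^T(w'-w).\tag{4}$$

The next lemma shows that the linear model in (2) bounds the new constraint values from above and the new linearizations from below.

**Lemma 2.1.** *Suppose that Assumption 1 holds. Let $0<t\le1/2$ and $y=x+t(d+r)$, and suppose that $Lt\|r\|^2\le E$ and $Lt\|r'\|^2\le E$. Then, for all $i\in I$:*

*(i) $\phi_i(t,v+r)\le c_i(t)+g_i(x)^Tr+\frac92E$;*

*(ii) $c_i(t)+g_i(x)^Tr'\le\ell_i(y;v+r')+7E$.*

*Proof.* We omit the index $i$. For a point $p$, put $p^\circ=(x+p)/2$ and $J(p)=f(x)+f(p)-2f(p^\circ)$. Then

$$J(p)=D(x,p^\circ)+D(p,p^\circ)=D(x,p)-2D(p^\circ,p).$$

By (1),

$$\|g(p)-g(p^\circ)\|^2\le2LJ(p),\qquad\|g(p)-g(x)\|^2\le4LJ(p),\qquad J(p)\le D(x,p).\tag{5}$$

Let $\bar y=x+td$, $j=J(\bar y)/t$ and $j'=J(y)/t$. Direct substitution gives $c(t)=\phi(t,v)+j/4$.

(i) By (1) and (5),

$$\phi(t,v+r)\le\phi(t,v)+g(\bar y)^Tr+\tfrac E2\le\phi(t,v)+g(x)^Tr+2\sqrt{Ej}+\tfrac E2 .$$

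The claim follows from $2\sqrt{Ej}\le j/4+4E$.

(ii) The function $J$ is the sum of $f$ and a concave function, and $\nabla J(y)=g(y)-g(y^\circ)$. Hence (1) and (5) give

$$j\le j'+\sqrt{2Ej'}+E/2 .$$

Also $\phi(t,v+r)-g(y)^Tr\ge\phi(t,v)-E/2$ by (1). Thus (4) and (5) give

$$\ell(y;v+r')\ge\phi(t,v)-\tfrac E2+\tfrac{j'}2+g(x)^Tr'-2\sqrt{Ej'} .$$

Combining the two estimates,

$$\ell(y;v+r')-c(t)-g(x)^Tr'\ge\tfrac{j'}4-\big(2+\tfrac{\sqrt2}4\big)\sqrt{Ej'}-\tfrac58E\ge-7E.\qquad\square$$

**Lemma 2.2.** *Suppose that Assumption 1 holds, $v\in\Omega(x)$ and $\|v-\hat x\|\le R$. Then both searches are well defined. Let $(t,r)$ be the output, let $y=x+t(d+r)$, and let $v+r'$ be the projection of $v$ onto $\Omega(y)$. Then*

$$\max_{i\in I}\phi_i(t,v+r)\le-\beta\delta,\qquad\frac1t\le\frac1{\bar t}+\frac{CL}{\delta}\|r'\|^2,\qquad\|r\|\le2R.\tag{6}$$

*Here $(\beta,\bar t,C)=(\frac13,\frac12,64)$ for Search A, while $\bar t=\beta$ and $C=\frac12(1-\beta)^{-2}$ for Search B.*

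*Proof.* Since $\hat x\in\Omega(y)$, we have $\|r'\|\le R$. Moreover,

$$\phi_i(t,v)=f_i(x)+\int_0^1g_i(x+std)^Td\,ds .$$

So $\phi_i(\cdot,v)$ is nondecreasing and Lipschitz with constant $L\|d\|^2/2$. Its limit at $0$ is $\ell_i(x;v)\le-\delta$.

*Search A.* It follows that $c_i$ increases by at most $5\delta/32$ over one grid spacing. The first grid point is therefore good with $r=0$, so the bisection is well defined. Lemma 2.1(i) with $E=\delta/32$ gives

$$\phi_i(t,v+r)\le-23\delta/64\le-\delta/3 .$$

If $t=1/2$, the second inequality of (6) is trivial, and $\|r\|^2\le\delta/(16L)\le R^2$.

Otherwise, let $t'\le2t$ be the successor of $t$. Suppose that $Lt'\|r'\|^2\le\delta/32$. Lemma 2.1(ii) then gives $c_i(t)+g_i(x)^Tr'\le-25\delta/32$. Hence $c_i(t')+g_i(x)^Tr'\le-20\delta/32$ for all $i$, so $t'$ is good, a contradiction. Therefore

$$\|r'\|^2>\frac{\delta}{64Lt}\ge\frac{\|r\|^2}2 ,$$

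which proves the remaining two inequalities.

*Search B.* The function $\Phi$ is continuous on $(0,\beta]$, satisfies $\Phi\ge-\delta$, and tends to $-\delta$ as $t\downarrow0$. So the required $t$ exists, and the first inequality of (6) holds.

By optimality in (3), there is a convex combination $f_\lambda$ of the constraints attaining the maximum such that

$$p:=\nabla f_\lambda(y)=-\mu tr+b,\qquad b\perp V.$$

We use the subscript $\lambda$ for quantities formed from $f_\lambda$. Since $\nabla f_\lambda(x)\in V$, (1) gives

$$\frac{1-t}tD_\lambda(x,y)\ge\frac{\|b\|^2}{2\mu t}.$$

Now apply (4), using $\phi_\lambda(t,v+r)=\Phi(t)-\frac{\mu t}2\|r\|^2$ and $p^Tr=-\mu t\|r\|^2$. We obtain

$$-\delta\ge\ell_\lambda(y;v+r')\ge\Phi(t)+\frac{\|p\|^2}{2\mu t}+p^Tr'\ge\Phi(t)-\frac{\mu t}2\|r'\|^2 .\tag{7}$$

If $t<\beta$, then $\Phi(t)=-\beta\delta$, and (7) gives $\|r'\|^2\ge2(1-\beta)^2\delta/(Lt)$. This proves the second inequality of (6), which is trivial for $t=\beta$.

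Finally, $\Phi(t)\ge-\delta$ and (7) imply $\|p\|\le2\mu t\|r'\|$. Hence $\|r\|\le\|p\|/(\mu t)\le2R$. $\square$

## 3. Finite convergence

**Theorem 3.1.** *Suppose that Assumption 1 holds. Algorithm 1 obeys (S), decreases $\Upsilon$ strictly, and stops at a feasible point within*

$$K=\big\lceil\sqrt{C\kappa\Sigma}+\Sigma/\bar t\,\big\rceil\ \text{ iterations},\qquad \Sigma=\Lambda+\ln(4/\beta),$$

*where $\beta,\bar t,C$ are as in Lemma 2.2. In particular, as $\Lambda\to\infty$:*

*(i) with Search A, $K=(8+o(1))\sqrt{\kappa\Lambda}$, and each iteration uses $O(\ln\kappa)$ constraint evaluations and quadratic programs;*

*(ii) with Search B and $\beta=1/\Lambda$, $K=(1/\sqrt2+o(1))\sqrt{\kappa\Lambda}$.*

*Proof.* Every $\Omega(x^k)$ contains $\hat x$. The projections in Step 1 therefore satisfy

$$\|v^k-\hat x\|\le R,\qquad\sum_{k\ge0}\|v^k-v^{k-1}\|^2\le R^2.\tag{8}$$

So Lemma 2.2 applies in every iteration, and it gives

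$$f_i(y^k)\le(1-t_k)f_i(x^k)-t_k\beta\delta,\qquad i\in I.\tag{9}$$

This proves (S) and the decrease of $\Upsilon$.

Suppose that the algorithm has not stopped after $K$ iterations. By (6) and (8), $\sum_{k<K}1/t_k\le K/\bar t+C\kappa$. The Cauchy–Schwarz inequality and the choice of $K$ yield

$$\sum_{k<K}t_k\ge\frac{K^2}{K/\bar t+C\kappa}\ge\Sigma .$$

Hence $\pi_K\le\beta/(4\min\{\kappa,\omega\})$. Iterating (9) gives

$$f_i(x^K)\le\pi_Kf_i(x^0)-(1-\pi_K)\beta\delta.\tag{10}$$

If $\omega\le\kappa$, the right side is nonpositive, so $x^K$ is feasible. This is a contradiction.

Let $\omega>\kappa$. The point $\tilde y=\tilde y^{K-1}=x^K+\pi_K(v^0-x^0)$ is a convex combination of $v^0$ and the points $v^k+r^k$. Thus $\|\tilde y-x^0\|\le4R$. By convexity, (10) and $\|v^0-x^0\|\le R$,

$$\begin{aligned}f_i(\tilde y)&\le f_i(x^K)+\pi_Kg_i(\tilde y)^T(v^0-x^0)\\&\le\pi_K\ell_i(x^0;v^0)-(1-\pi_K)\beta\delta+4\pi_KLR^2\\&\le-\beta\delta+4\pi_K\kappa\delta\le0 .\end{aligned}$$

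Again the algorithm would have stopped.

The asymptotic formulas follow from $\Lambda\le\ln\kappa$. Finally, $x^k$ is a convex combination of points within $3R$ of $\hat x$. Hence $\|v^k-x^k\|\le4R$, and the grid in Search A has at most $1+32\kappa$ points. $\square$

**Remark 2.** For comparison, we recall the standard argument when no rule is imposed. Take $v^0=x^0$, $t_k=2/(k+2)$ and $y^k=(1-t_k)x^k+t_kv^k$. Let $v^{k+1}$ be the projection of $v^k$ onto $\Omega(y^k)$, and set $x^{k+1}=(1-t_k)x^k+t_kv^{k+1}$. By (1),

$$f_i(x^{k+1})+\delta\le(1-t_k)(f_i(x^k)+\delta)+\tfrac L2t_k^2\|v^{k+1}-v^k\|^2 .$$

Multiplying by $(k+1)(k+2)$ and summing gives $f_i(x^k)+\delta\le2LR^2/(k(k+1))$. Hence $\lceil\sqrt{2\kappa}\rceil$ gradient evaluations suffice, whatever the value of $\omega$.

## 4. Lower bound under the counting rule

We construct two constraints. The first holds at the start and the second does not. To reduce the second, a method must drive certain variables $u_1,u_2,\dots$ toward zero, one after another. The first constraint allows the current variable to shrink only by a factor close to one for each new gradient.

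We use the following standard facts. Let $P$ be a maximum of finitely many affine functions, called *pieces*. Its Moreau envelope is

$$F(x)=\min_y\Big\{P(y)+\tfrac L2\|y-x\|^2\Big\}.$$

Denote the minimizer by $x'$. The function $F$ is convex with $L$-Lipschitz gradient, and $P(x')\le F(x)\le P(x)$. The gradient $\nabla F(x)=L(x-x')$ is a convex combination of the gradients of the pieces. The map $x\mapsto x'$ is nonexpansive. Consequently, deleting pieces that are inactive at $x'$ does not change $F$ near $x$.

Let $\Lambda$ be large. Put $x^0=0$, $\delta=1$, and

$$B=\lfloor\sqrt\Lambda\rfloor,\qquad T=B-3,\qquad R^2=1+1/B,\qquad L=\kappa/R^2,$$

$$M=\Big\lfloor\tfrac12\sqrt{L(1-1/B)}\Big\rfloor,\qquad N=TM,\qquad h=\frac{4N}L,\qquad\theta=\frac h{1-2h},$$

$$a_j=3(1+\theta)^{j-1}\quad(1\le j\le M),\qquad W_b=e^{B(T+2-b)}\quad(1\le b\le T+1).$$

Then $N=(\frac12-o(1))\sqrt{\kappa\Lambda}$ and $N\le\frac12\sqrt{\kappa\Lambda}$.

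Since $L\ge\kappa/2\ge\frac12e^{B^2}$, we have $h\le2B/\sqrt L\le1/(2B)$ for large $B$. It follows that

$$\theta M\le\frac{4TM^2}{L(1-1/B)}\le B-3 .$$

Also $W_1=e^{B^2-2B}\le e^{-2B}\min\{\kappa,\omega\}$. For large $B$ we therefore have

$$\theta(1-h)>h,\qquad a_M\le\tfrac14e^B,\qquad \frac{B^2a_M}L<e^{-B},\qquad\frac{B^2W_1}L<e^{-B}.\tag{11}$$

Take orthonormal vectors $\xi_b$ $(1\le b\le T+1)$ and $\xi_{bj}$ $(1\le b\le T,\ 1\le j\le M)$. Define

$$u_b(x)=1-B\xi_b^Tx,\qquad z_{bj}(x)=\xi_{bj}^Tx,\qquad p_{bj}=1-a_ju_b-2\sqrt N\,z_{bj}.$$

Let $f_1$ and $f_2$ be the Moreau envelopes of

$$P_1=\max\Big\{-1,\ \max_{b,j}p_{bj}\Big\},\qquad P_2=\max\Big\{-1,\ \max_b\,(W_bu_b-1)\Big\}.$$

**Lemma 4.1.** *The constraints $f_1,f_2$ satisfy Assumption 1 and (LI), and $f_1(x^0)<0$.*

*Proof.* Let $\hat x=B^{-1}\sum_b\xi_b+N^{-1/2}\sum_{b,j}\xi_{bj}$. Then $\|\hat x\|\le R$ and $P_1(\hat x)=P_2(\hat x)=-1$. Also $P_1(0)=-1$ and $P_2(0)=W_1-1\le\omega$. Since $f_i\le P_i$, Assumption 1 holds and $f_1(x^0)<0$.

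If $f_i(x)\ge0$, then $x$ does not minimize $f_i$, so $g_i(x)\ne0$. The vector $g_2(x)$ lies in the span of the $\xi_b$. The vector $g_1(x)$ is a nonnegative combination of the vectors $Ba_j\xi_b-2\sqrt N\xi_{bj}$, so it lies outside that span whenever it is nonzero. This proves (LI). $\square$

Order the pairs $(b,j)$ lexicographically.

**Lemma 4.2.** *Fix $(b,j)$. Suppose that $I^-(x)\ne\emptyset$, that $u_l(x)=1$ for all $l>b$, and that $z_{li}(x)=0$ for all $(l,i)\ge(b,j)$. Then $f_2(x)>0$. Moreover, near $x$ the functions $f_1,f_2$ are unchanged if we delete the pieces $p_{li}$ with $(l,i)>(b,j)$ and the pieces $W_lu_l-1$ with $l>b$.*

*Proof.* Let $x'$ and $x''$ be the minimizers defining $f_1(x)$ and $f_2(x)$. The description of the gradient of an envelope, together with (11), gives for all indices

$$0\le u_l(x')-u_l(x)<e^{-B},\qquad 0\le2\sqrt N\big(z_{li}(x')-z_{li}(x)\big)\le h,$$

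$$0\le u_l(x)-u_l(x'')<e^{-B}.$$

Since $u_{T+1}(x)=1$,

$$f_2(x)\ge P_2(x'')>e^B(1-e^{-B})-1>0 .$$

As $I^-(x)\neq\emptyset$, it follows that $f_1(x)\le0$. Therefore $0\ge p_{bj}(x')\ge1-a_ju_b(x')-h$, that is,

$$a_ju_b(x')\ge1-h.\tag{12}$$

For $i>j$ we have $a_i-a_j\ge\theta a_j$. Hence (11) and (12) give

$$p_{bj}(x')-p_{bi}(x')\ge\theta(1-h)-h>0 .$$

For $l>b$ we have $p_{li}(x')\le1-a_i\le-2$. Thus all the later pieces of $P_1$ are inactive at $x'$.

Next, (11), (12) and $h<1/4$ give $u_b(x')>3e^{-B}$. Hence $u_b(x)>2e^{-B}$ and $u_b(x'')>e^{-B}$. For $l>b$ it follows that

$$W_bu_b(x'')>W_{b+1}\ge W_lu_l(x'').$$

So the later pieces of $P_2$ are inactive at $x''$. $\square$

**Theorem 4.3.** *For every $\eta>0$ there is $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$, let $n\ge(q+2)\sqrt{\kappa\Lambda}$, and fix any objective $f_0$. For every $q$-method obeying (Q), there are two constraints on $\mathbb R^n$, satisfying Assumption 1 and (LI), for which $x^k\notin\Theta$ whenever*

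$$k<\big(\tfrac12-\eta\big)\sqrt{\kappa\Lambda}.$$

*Proof.* We choose the orthonormal vectors while the method runs. Fix $\xi_1$ in advance.

For $k=0,\dots,N-1$, let $(b,j)$ be the $(k+1)$-st pair. Once the method has produced $x^k$, choose $\xi_{bj}$, and also $\xi_{b+1}$ if $j=M$. Take them orthogonal to all vectors chosen so far and to all vectors named by the method so far. At most $2N+1$ vectors are chosen and at most $qN$ are named, so the dimension suffices.

Because $x^0=0$, every point whose value is requested lies in the span of the vectors already named. We answer such requests by setting to zero the coordinates along the vectors not yet chosen. These answers remain correct under all later choices.

Suppose inductively that all answers given before $x^k$ was produced are correct for every completion of the family by vectors orthogonal to those chosen and named so far. On such a completed problem the method obeys (Q). Hence

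$$|I^-(x^k)|\ge|I^-(x^0)|\ge1 .$$

The coordinates of $x^k$ satisfy the other hypotheses of Lemma 4.2 by construction. So $x^k$ is infeasible, and near $x^k$ both constraints are determined by the vectors already chosen. We may therefore return their derivatives at $x^k$ consistently with all later choices. This completes the induction.

On the final problem, $x^0,\dots,x^{N-1}$ are infeasible. The theorem follows from Lemma 4.1 and $N=(\frac12-o(1))\sqrt{\kappa\Lambda}$. $\square$

**Remark 3.** The constraints can be made $C^\infty$. Convolve each $f_i$, along the span of the chosen vectors, with an even smooth probability density supported in a ball of radius $\rho$, and subtract $L\rho^2/2$. The result is convex with $L$-Lipschitz gradient and lies between $f_i-L\rho^2/2$ and $f_i$. Its gradients lie in the same convex hull as before, so Lemma 4.1 persists. The strict inequalities in the proof of Lemma 4.2 have margins independent of $x$. Since the maps $x\mapsto x'$ and $x\mapsto x''$ are nonexpansive, that lemma also persists for small $\rho$.

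## 5. Lower bound under the inclusion rule

Under (S), a constraint that has just become satisfied must be kept although it has almost no slack. With many constraints this can be forced in every iteration, which raises the constant to that of Theorem 3.1(ii). The problems in this section satisfy Assumption 1, but we do not claim (LI) for them.

**Theorem 5.1.** *For every $\eta\in(0,1)$ there is $\omega_0$ with the following property. Let $\omega_0\le\omega\le\kappa^{1/5}$, let $n\ge(q+2)\sqrt{\kappa\Lambda}$, and fix any objective $f_0$. For every $q$-method obeying (S), there is a problem with $O(\kappa\Lambda)$ constraints, satisfying Assumption 1, for which $x^k\notin\Theta$ whenever*

$$k\le(1-\eta)\sqrt{\kappa\Lambda/2}.$$

*Proof.* Here $\Lambda=\ln\omega$. Put $x^0=0$, $\delta=1$, and

$$N=\lfloor(1-\eta)\sqrt{\kappa\Lambda/2}\rfloor,\qquad\mu=(1-\eta)\kappa,\qquad\gamma=1/\kappa .$$

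Let $a_s=(1+\gamma)^{s-1}$ for $1\le s\le m$, where $m$ is maximal subject to $a_m\le\omega$. For orthonormal vectors $\xi_0,\dots,\xi_N$ and a map $\sigma:I\to\{1,\dots,N\}$, put $u(x)=1-\Lambda\xi_0^Tx$ and

$$f_s(x)=a_su(x)-1+\frac\mu2\Big[\frac{1-\gamma-a_su(x)}{\sqrt N}-\xi_{\sigma(s)}^Tx\Big]_+^2 ,$$

where $[\,\cdot\,]_+$ denotes the positive part.

We first check Assumption 1. At $\hat x=\Lambda^{-1}\xi_0+N^{-1/2}\sum_{k\ge1}\xi_k$ every constraint equals $-1$. Also $\Upsilon(0)\le\omega$. The constraints are convex, and their gradients have Lipschitz constant at most $\mu(1+\omega^2\Lambda^2/N)$. Since $\omega\le\kappa^{1/5}$, we have $\omega^2\Lambda^2/N\to0$. So for large $\omega$, Assumption 1 holds with $R^2=1+\Lambda^{-2}$ and $L=\kappa/R^2$.

Fix $\xi_0$. Once $x^k$ has been produced, for $1\le k\le N$, choose $\xi_k$ orthogonal to all vectors chosen or named so far. Set $\sigma(s)=k$ for every unassigned $s$ with $a_su(x^k)\le1-\gamma$. When $k=N$, assign all remaining $s$ in this way.

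For unassigned $s$, answer requests for values as if $\xi_{\sigma(s)}^Tx=0$. The squared term of an unassigned constraint vanishes near the current iterate, so its derivatives there do not depend on later choices. All answers are therefore correct for the final problem.

Put $\theta=2N/\mu+2\gamma$. Then $\theta\to0$ and $N\theta\le(1-\eta)\Lambda+o(1)$. Since $a_m\ge\omega/2$, for large $\omega$ we have

$$a_m(1-\theta)^N>1.\tag{13}$$

Let $U_k=\min_{j\le k}u(x^j)$. We show by induction that $U_k\ge(1-\theta)^k$ for $k\le N$. This holds for $k=0$.

Assume it for some $k<N$, and let $s$ be the largest index with $a_sU_k\le1$. By (13), $s<m$. Therefore $a_sU_k>1/(1+\gamma)>1-\gamma$, and so $\sigma(s)>k$. In particular, $\xi_{\sigma(s)}$ is orthogonal to $x^0,\dots,x^{k+1}$.

At an iterate attaining $U_k$, we have $f_s=a_sU_k-1\le0$. By (S), $f_s(x^{k+1})\le0$. With $w=1-a_su(x^{k+1})$, this reads

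$$[w-\gamma]_+^2\le(2N/\mu)\,w .$$

Since $(w-\gamma)^2\ge w(w-2\gamma)$, it forces $w\le\theta$. Thus

$$u(x^{k+1})\ge(1-\theta)/a_s\ge(1-\theta)U_k ,$$

which completes the induction.

Finally, (13) gives $f_m(x^k)\ge a_mU_N-1>0$ for all $k\le N$. $\square$

## 6. Conclusions

Consider deterministic methods that differentiate only at their iterates, applied to smooth convex constraints in high dimension. Under either sub-feasibility rule, their optimal number of iterations to feasibility has order

$$\sqrt{\kappa\ln\min\{\kappa,\omega\}}$$

as $\min\{\kappa,\omega\}\to\infty$. The order without a rule is $\sqrt\kappa$. The lower bound applies to the algorithm of [2] in the sense of Remark 1, and it already holds for two constraints satisfying (LI).

When exact subspace searches are allowed, weakening (S) to (Q) improves the worst-case bound by a factor of at most $\sqrt2+o(1)$. The leading constant under (S) is then exactly $1/\sqrt2$ for $\omega\le\kappa^{1/5}$. Under (Q) we have only located it between $1/2$ and $1/\sqrt2$. Its exact value, and the case of randomized methods, remain open.
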